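# APPROXIMATE BOUNDARY CONTROLLABILITY OF THE COINCIDENCE SET IN THE PARABOLIC OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** This paper is concerned with the shapes which a boundary control can give to the coincidence set of the obstacle problem

$$\begin{aligned}&y\geq\psi &&\text{on } Q=\Omega\times]0,T[,\\ &y_t-\Delta y=f&&\text{on }\{y>\psi\},\\ &y_t=\max\{f+\Delta\psi,0\}&&\text{on }\{y=\psi\}.\end{aligned}\tag{0.1}$$

Here $\Omega\subset R^N$, $N\ge1$, is bounded, open and connected, with $C^\infty$ boundary $\Gamma$. The control is the Dirichlet or Neumann datum on $\Sigma=\Gamma\times]0,T[$. We assume throughout that $f,\psi\in C^\infty(\bar\Omega)$ and that $g=-\Delta\psi-f>0$ on $\bar\Omega$. Writing $y$ for $y-\psi$, we obtain

$$y\geq0,\qquad y_t-\Delta y=-g\,1_{\{y>0\}}.\tag{0.2}$$

Barbu [1] found necessary conditions for the optimal boundary control of (0.1), with a general elliptic operator in place of $-\Delta$. The problem of steering the coincidence set itself goes back to Barbu and Tiba [2]. Díaz [6] showed that approximate controllability of the state can fail for obstacle problems. For the one-dimensional Stefan problem, local controllability to trajectories is proved in [3]. We know of no earlier result covering targets of arbitrary shape and topology.

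We prove the following about the sets $\{y(\cdot,T)=0\}$ produced by nonnegative Dirichlet controls.

1. If $g$ is constant, or more generally harmonic, and $T$ is large enough in terms of the data, these sets are dense among all measurable subsets of $\Omega$. Smooth compact targets are approximated together with their topology.
2. If $g$ is real analytic, there is an alternative at every control which is continuously differentiable in time near $T$. Either the coincidence set depends continuously on the control, or arbitrarily small smooth perturbations bring it arbitrarily close to every measurable set.
3. If $g=1$, the initial state is zero and $\Omega$ is strictly star-shaped, there is a critical time $0<T_*<\infty$. The reachable sets form a relatively compact family for $T<T_*$ and a dense family for $T>T_*$.
4. If $g$ is not analytic, the reachable sets are never dense.

For constant $g$, the first statement also holds with a flux control of both signs acting on an arbitrarily small open part of $\Gamma$. In all these results the shape is attained at the instant $T$ only, and the state is then close to the obstacle.

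The targets are produced near states which reach the obstacle at all points at once, as $y=T-t$ does for $g=1$. We say that such states *land*. The main analytic step, Proposition 1, shows that for analytic $g$ a state cannot land on only a part of $\Omega$.

The closest earlier work on this point is by Engelstein, Kim and Munoz [7], who study the supercooled Stefan problem, that is, (0.2) with $g=1$ and $y$ decreasing in time. They show that, outside a set of parabolic dimension at most $N-1$, the solution agrees to infinite order with $(t_0-t)^+$ at each singular point $(x_0,t_0)$. They exclude partial jumps for solutions on all of $R^N$, and they give a nontrivial example of total freezing in a ball. Proposition 1 holds in any connected domain, without monotonicity or boundary conditions. Its proof uses the sign structure exploited by Figalli, Ros-Oton and Serra [10] and in [7], and the Gaussian weights of Poon [15] and Escauriaza and Fernández [8].

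Section 1 collects notation and known facts, and Section 2 studies landing. The results for Dirichlet controls are stated in Section 3 and proved in Sections 4 and 5. Section 6 treats Neumann controls.

**1. Basic notations.** We put $H=\partial_t-\Delta$ and denote the Gauss kernel by $G$. A function $z$ is caloric if $Hz=0$ and subcaloric if $Hz\le0$. We write $Q_r(x,t)=B_r(x)\times]t-r^2,t]$ and $Q_r=Q_r(0,0)$. The letter $\tau$ always means $T-t$. In local arguments we translate $T$ to $0$.

Let $\mathcal M$ be the space of measurable subsets of $\Omega$, modulo null sets, with the distance $|E\triangle E'|$. No ball of $\mathcal M$ is relatively compact. A *regular set* is a compact subset of $\Omega$ which is the closure of an open set with $C^\infty$ boundary. It need not be connected. We say that $K_n\to E$ *in the Lipschitz sense* if, for large $n$, $K_n=\Phi_n(E)$, where $\Phi_n-\mathrm{id}\to0$ in $W^{1,\infty}(R^N)$. The $\Phi_n$ are then bi-Lipschitz homeomorphisms. For regular $E$ this implies convergence in $\mathcal M$.

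A *solution* on a cylinder is a continuous function satisfying (0.2) in distributions. No boundary condition is implied. We use the following standard facts (see [5], and §7 there for (P5)).

(P1) Solutions are locally in $W^{2,1}_q$ for all $q<\infty$, and $\nabla y=0$, $y_t=0$ a.e. on $\{y=0\}$. Consider a locally bounded sequence of solutions whose coefficients $g_n$ converge locally uniformly to a positive function. A subsequence converges to a solution locally uniformly, together with the spatial gradients. On $D\times]a,T]$, "locally" includes the time $T$.

(P2) If $y_1,y_2$ are solutions with the same $g$, then $|y_1-y_2|$ is subcaloric.

(P3) If $(x,t)\in\overline{\{y>0\}}$, then $\sup_{Q_r(x,t)}y\geq\kappa r^2$ whenever this cylinder lies in the domain, where $\kappa=\min g/(2N+1)$.

(P4) On a cylinder of height $\ell$, the caloric function $\zeta$ with the same parabolic boundary values as $y$ satisfies $y\le\zeta\le y+\ell\max g$.

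(P5) If $g$ is constant, a solution on $R^N\times]-\infty,0]$ with $y(0,0)=0$ and $y\le C(1+|x|^2+|t|)$ is convex in $x$.

We also need three facts about the heat equation. The first is the Harnack inequality of Li and Yau [13]. If $\zeta\ge0$ is caloric in $B_{2R}\times]-4R^2,0[$ and $\alpha>1$, then

$$\zeta(x,t)\le C(N,\alpha)\,\zeta(x',t')\exp\frac{\alpha|x-x'|^2}{4(t'-t)}\tag{1.1}$$

for $x,x'\in B_R$ and $-R^2\le t<t'<0$.

Next, if $\zeta$ is caloric and $\chi$ is a spatial cutoff equal to $1$ near $x$, then

$$\zeta(x,t)=\int G(x-\xi,t-a)\chi(\xi)\zeta(\xi,a)\,d\xi+\int_a^t\!\!\int\zeta(\xi,s)(\Delta\chi+2\nabla\chi\cdot\nabla_\xi)G(x-\xi,t-s)\,d\xi\,ds.\tag{1.2}$$

Finally, Jones [12] constructed, for every $\delta>0$, a fundamental solution of $H$ supported in $0\le t\le\delta$. Subtracting it from $G$ gives a smooth caloric function $\Theta_\delta$ on $R^{N+1}$ with

$$\Theta_\delta=0\ \text{ for }t\le0,\qquad\Theta_\delta=G\ \text{ for }t\ge\delta.\tag{1.3}$$

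Its use in boundary control is due to Littman [14].

**2. Solutions which land on the obstacle.** For a solution $y$ on $D\times]a,T]$, put

$$K(y)=\{x\in D;\ y(x,T)=0\},\qquad F(y)=\{x\in K(y);\ (x,T)\in\overline{\{y>0\}}\}.$$

Both sets are closed in $D$. We say that $y$ *lands on $D$* if $F(y)=D$. By (P3), if solutions $y_n$ converge to $y$ locally uniformly on $D\times]a,T]$, then

$$1_{K(y_n)}\to1_{K(y)}\quad\text{pointwise on }D\setminus F(y).\tag{2.1}$$

**Lemma 1.** *Let $Y$ be a solution on $R^N\times]-\infty,0]$ with constant coefficient $g_0$. If $Y(\cdot,0)=0$ and $0\in F(Y)$, then $Y=g_0|t|$.*

*Proof.* Apply (P4) and Harnack's inequality on $B_{\sqrt{|t|}}(x)\times]2t,0]$. This gives $Y(x,t)\le C|t|$. By (P5), $Y$ is independent of $x$. It is nonincreasing in $t$ and does not vanish identically near $0$. Hence it is positive for $t<0$, where $Y_t=-g_0$. ∎

**Lemma 2.** *For every $\eta>0$ there is $M$ with the following property. If $B_{M\sqrt\tau}(x)\subset\Omega$, and $y$ is a solution on $Q_{M\sqrt\tau}(x,T)$ which lands on this ball, then*

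$$|y(x,T-\tau)-g(x)\tau|\le\eta\tau.$$

*Proof.* Otherwise there are counterexamples $y_n,x_n,\tau_n$ with $M=n$, and $\tau_n\to0$. The functions $\tau_n^{-1}y_n(x_n+\sqrt{\tau_n}\,\xi,T+\tau_ns)$ are bounded by $C|s|$ on compact sets, as in the preceding proof. By (P1) and (P3), a subsequence converges to a solution as in Lemma 1, with $g_0=\lim g(x_n)$. Its value at $(0,-1)$ gives a contradiction. ∎

The next lemma is an elementary case of the known results on reachable states [17].

**Lemma 3.** *Let $\gamma$ be holomorphic on the polydisc $\{|z_j|<R\}$, real at real points, and bounded by $m$. There is a caloric function $Z$ on $]-R/4,R/4[^N\times]-\infty,\infty[$ with $Z(\cdot,0)=\gamma$ and $|Z|\le3^Nm$.*

*Proof.* For complex $z$ with $|z|=3R/4$, choose $\omega$ with $\omega^4=-1$ and $\operatorname{Re}\omega z\ge|z|/\sqrt2$. For real $|x|<R/4$ the function

$$k_z(x,t)=\omega\int_0^\infty\exp\big(-\lambda\omega(z-x)+\lambda^2\omega^2t\big)\,d\lambda$$

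is caloric, is bounded by $4/R$, and equals $(z-x)^{-1}$ at $t=0$. In Cauchy's formula for $\gamma$, replace each factor $(z_j-x_j)^{-1}$ by $k_{z_j}(x_j,t)$ and take the real part. ∎

We now describe small perturbations of a landing solution.

**Lemma 4.** *Let $P_n$ and $y_n=P_n+\varepsilon_nw_n$ be solutions on $D\times]-\delta,0]$ with coefficient $g_n$. Suppose that $\varepsilon_n\downarrow0$, $|w_n|\le m$, $P_n\ge c|t|$ with $c>0$, and $g_n\to g_\infty$ locally uniformly. Suppose also that*

$$P_n(x_n,t_n)/|t_n|\to g_\infty(x_0)\quad\text{whenever }x_n\to x_0\in D,\ t_n\to0,\ t_n<0.$$

*Then, along a subsequence, $w_n$ converges locally uniformly for $t<0$ to a caloric function $q$ which is smooth up to $t=0$. If $x_n\to x_0\in D$, then for large $n$*

$$q(x_0,0)>0\ \Rightarrow\ x_n\notin K(y_n),\qquad q(x_0,0)<0\ \Rightarrow\ x_n\in K(y_n)\setminus F(y_n).$$

*Proof.* Put $S=1+m/c$. For $t\le-S\varepsilon_n$ both solutions are positive, so $w_n$ is caloric and its derivatives are locally bounded independently of $n$. This yields $q$, and $w_n(\cdot,-S\varepsilon_n)\to q(\cdot,0)$ locally uniformly.

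Put $g_0=g_\infty(x_0)$ and $Y_n(\xi,s)=\varepsilon_n^{-1}y_n(x_n+\sqrt{\varepsilon_n}\,\xi,\varepsilon_ns)$. These solutions are locally bounded. Every limit is bounded on $R^N\times[-S,0]$ and equals the constant $g_0S+q(x_0,0)$ at $s=-S$. By (P2) it is $(q(x_0,0)-g_0s)^+$.

The first implication follows at once. If $q(x_0,0)<0$, the limit vanishes on some $Q_{2r}$, and (P3) gives $Y_n=0$ on $Q_r$ for large $n$. ∎

**Proposition 1.** *Let $g$ be real analytic in $\Omega$, and let $y$ be a solution on $\Omega\times]a,T[$. Suppose that $y$ extends continuously to $D\times]a,T]$ for some open $D\subset\Omega$, and that the corresponding set $F(y)\subset D$ has positive measure. Then $y$ extends continuously to $\Omega\times]a,T]$ and lands on $\Omega$.*

No bound is assumed outside $D$ as $t\to T$. This will allow us to treat unbounded sequences of controls.

*Proof.* Let $x_0\in\Omega$, and translate $(x_0,T)$ to the origin. Apply Lemma 3 to $g$, and set

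$$P(x,t)=\int_t^0Z(x,s)\,ds.$$

Then $HP=-g$. Put $g_0=g(0)$, and choose $\rho$ so small that $y$ is defined on $\bar B_\rho\times[-\rho^2,0[$ and that $|Z-g_0|\le g_0/4$, $\rho|\nabla Z|\le g_0/2$ on $Q_\rho$. One $\rho$ serves for all $x_0$ in a compact subset of $\Omega$. On $Q_\rho$,

$$P\ge\tfrac34g_0\tau,\qquad tP_t+\tfrac12x\cdot\nabla P\le2P.\tag{2.2}$$

Thus $P$ is a solution. The function $w=y-P$ satisfies $Hw=g1_{\{y=0\}}$, and $|w|$ is subcaloric.

*Step 1. If $y$ is continuous up to $t=0$ near the origin, and $0$ is a Lebesgue density point of $F(y)$, then*

$$m(r):=\max_{\bar Q_r}|w|=O(r^k)\quad\text{for every }k.\tag{2.3}$$

Suppose that $m(r)/r^k$ is unbounded. Fix a small $r_0$ and let $r_n$ maximize this quotient on $[1/n,r_0]$. Then $r_n\to0$, and $w_n(x,t)=w(r_nx,r_n^2t)/m(r_n)$ satisfies

$$\max_{\bar Q_1}|w_n|=1,\qquad|w_n|\le R^k\ \text{ on }Q_R\quad(1\le R\le r_0/r_n).\tag{2.4}$$

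Put $y_n=r_n^{-2}y(r_nx,r_n^2t)$ and define $P_n$ likewise. Then $P_n\to g_0|t|$ and $y_n=P_n+\varepsilon_nw_n$, where $\varepsilon_n=m(r_n)/r_n^2$. Every point of $R^N$ is a limit of points of $F(y_n)$. Passing to a subsequence, let $\varepsilon_n\to\varepsilon\in[0,\infty]$.

If $\varepsilon=\infty$, then $Hw_n\to0$ uniformly. A subsequence of $w_n$ converges locally uniformly to a nonnegative caloric function which vanishes at $(0,0)$, and hence everywhere. This contradicts (2.4).

If $0<\varepsilon<\infty$, then (P1), (P3) and Lemma 1 give $y_n\to g_0|t|$. Again $w_n\to0$ uniformly on $\bar Q_1$.

If $\varepsilon=0$, apply Lemma 4 on every $Q_R$. Both of its conclusions exclude $x_n\in F(y_n)$, so $q(\cdot,0)=0$ on $R^N$. By (2.4), $q$ has polynomial growth and is therefore a caloric polynomial. Hence $q=0$, and $w_n\to0$ in $L^1(Q_2)$. As $|w_n|$ is subcaloric, this contradicts (2.4) once more.

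*Step 2. Let $4r\le\rho$. Suppose that (2.3) holds and that*

$$y(x,t)\le C\exp\frac{((|x|-r)^+)^2}{3\tau}\quad\text{on }B_{2r}\times]-4r^2,0[.\tag{2.5}$$

*Then $y$ extends continuously to $B_{1.05r}\times\{0\}$ and lands on $B_{1.05r}$.*

Take $\chi\in C_0^\infty(B_{4r/3})$ equal to $1$ on $B_{5r/4}$. Write

$$H(\chi w)=g1_{\{y=0\}}1_{B_{5r/4}}+\mathcal R.$$

The remainder $\mathcal R$ is supported in $5r/4\le|x|\le4r/3$. By (2.5) and the interior gradient estimate on cylinders of radius $\sqrt\tau$, we have $|\mathcal R|\le C\exp(r^2/25\tau)$ for small $\tau$.

Introduce $\tau=e^{-s}$, $x=\sqrt\tau\,\xi$ and $W(\xi,s)=(\chi w)(x,t)$. The operator $A=-\Delta+\frac12\xi\cdot\nabla$ is symmetric in $L^2(e^{-|\xi|^2/4}d\xi)$, whose norm and inner product we use below. We have

$$W_s+AW=\mu+\nu,$$

where $\mu=\tau g1_{\{y=0\}}1_{B_{5r/4}}\ge0$ and $\nu=\tau\mathcal R$. Since $25/64-2/25>0.31$,

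$$\|\nu(s)\|^2\le C\exp(-0.31\,r^2e^s).\tag{2.6}$$

Almost everywhere on $\{\mu>0\}$ we have $W=-P$ and $W_s=tP_t+\frac12x\cdot\nabla P$. So (2.2) gives

$$\mu W\le0,\qquad\mu\,(W_s+\beta W)\le0\quad\text{for all }\beta\ge2.\tag{2.7}$$

Put $h=\|W\|^2$ and $I=\|\nabla W\|^2$. By (P1) these are locally absolutely continuous. Using (2.3) for $|x|\le r$ and (2.5) for $r\le|x|\le4r/3$, we find $h(s)=O(e^{-ks})$ for every $k$. For a constant $\beta\ge2$ and $V=W_s+\beta W$, (2.7) yields

$$\frac d{ds}\big[e^{2\beta s}(I-\beta h)\big]=2e^{2\beta s}(\mu+\nu-V,V)\le\tfrac12e^{2\beta s}\|\nu\|^2.$$

The expression in brackets has a nonnegative lower limit at infinity. Consequently

$$\beta h(s)-I(s)\le\frac12\int_s^\infty e^{2\beta(\sigma-s)}\|\nu(\sigma)\|^2d\sigma.$$

For each large $s$ we use this inequality with $2\beta=0.3\,r^2e^s$. Since $e^\sigma\ge e^s(1+\sigma-s)$, (2.6) bounds the right side by $C\exp(-0.31\,r^2e^s)$. Therefore

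$$h'\le-2I+h+\|\nu\|^2\le-(0.3\,r^2e^s-1)h+C\exp(-0.31\,r^2e^s),$$

and integration gives $h\le C\exp(-0.29\,r^2e^s)$. As $1.05^2/4<0.28$,

$$\int_{B_{1.05r}}w^2(x,t)\,dx\le C\exp(-0.01\,r^2/\tau).$$

Since $|w|$ is subcaloric, $w=o(\tau)$ locally uniformly in $B_{1.05r}$. Together with (2.2), this proves the claim.

*Step 3.* Let $O$ be the union of all open sets on which $y$ extends continuously to $T$ and lands. At a density point of $F(y)$ in $D$, (2.5) holds for small $r$ because $y$ is bounded. Steps 1 and 2 show that $O\ne\emptyset$.

Suppose that $O\ne\Omega$. Choose $x_0\in O$ so close to a point of $\Omega\cap\partial O$ that $r=\operatorname{dist}(x_0,\partial O)\le\rho/4$. Step 1 gives (2.3) at $x_0$. Apply (1.1), with $\alpha=4/3$ and $R=2r$, to the caloric majorant from (P4), taking $x'\in B_r(x_0)$ and letting $t'\uparrow T$. This gives (2.5). Step 2 now yields $B_{1.05r}(x_0)\subset O$, which is absurd. ∎

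**3. Mixed Dirichlet problem.** Let $y_0\in C(\bar\Omega)$, $y_0\ge0$, and $U=\{u\in L^2(\Sigma);\ u\ge0\}$. We consider (0.2) on $Q$ with

$$y=u\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0.$$

As in [1], the state is written $y^u=\zeta_u+z$. Here $\zeta_u\ge0$ is the caloric function with data $u,y_0$, given by the Poisson integral, and $z\in\bigcap_{q<\infty}W_q^{2,1}(Q)$ vanishes on the parabolic boundary. Existence follows by replacing $1_{\{y>0\}}$ with $\min\{y^+/\varepsilon,1\}$ and letting $\varepsilon\to0$. Uniqueness follows from (P2). The functions $y^u-\zeta_u$, $u\in U$, form a relatively compact subset of $C(\bar Q)$, and

$$\zeta_u-t\max g\le y^u\le\zeta_u.\tag{3.1}$$

We set $K(u)=K(y^u)$ and $\mathcal K_T=\{K(u);\ u\in U\}\subset\mathcal M$.

Call $u\in U$ *universal* if for every regular set $E$ there are $u_n\in U$ such that

$$u_n-u\to0\ \text{ in }C^\infty(\bar\Sigma),\qquad K(u_n)\to E\ \text{ in the Lipschitz sense}.$$

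Regular sets are dense in $\mathcal M$. Hence $\mathcal K_T$ is dense whenever a universal control exists.

**Theorem 1.** *Assume that there is a caloric function $Z\in C^\infty(\bar\Omega\times]-\infty,0])$ with*

$$Z(\cdot,0)=g,\qquad0<Z\le C.\tag{3.2}$$

*Then for every $y_0$ there is $T_0$ such that a continuous universal control exists for each $T\ge T_0$.*

Condition (3.2) holds with $Z=g$ when $g$ is harmonic. By Lemma 3 it persists if one adds to a harmonic $g$ a function which is holomorphic and sufficiently small on a sufficiently large polydisc.

**Theorem 2.** *Let $g$ be real analytic in $\Omega$, and let $T>0$ and $u\in U$.*

(i) *If $y^u$ does not land on $\Omega$, then $K(u_n)\to K(u)$ in $\mathcal M$ whenever $u_n\in U$ and $u_n\to u$ weakly in $L^2(\Sigma)$.*

(ii) *If $y^u$ lands on $\Omega$, and $u,u_t$ are continuous on $\Gamma\times[T-\delta,T]$ for some $\delta>0$, then $u$ is universal.*

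**Theorem 3.** *Let $g$ be real analytic in $\Omega$.*

(i) *If $\mathcal K_T$ is not relatively compact in $\mathcal M$, then on every smooth domain $\Omega'\Subset\Omega$ the problem with the same $g,y_0,T$, controlled from $\partial\Omega'$, has a universal control.*

(ii) *For each $y_0$, the family $\mathcal K_T$ is relatively compact for all sufficiently small $T$.*

(iii) *Let $g=1$, $y_0=0$, and $\lambda\bar\Omega\subset\Omega$ for $0<\lambda<1$. There is $T_*\in]0,\infty[$ such that $\mathcal K_T$ is relatively compact for $T<T_*$, while a universal control exists for every $T>T_*$.*

**Theorem 4.** *Suppose that $g$ has no holomorphic extension to*

$$\mathcal E(\Omega)=\{x+ix';\ x\in\Omega,\ |x'|<\operatorname{dist}(x,\Gamma)\}.$$

*For every $T_1>0$ there are a regular set $E$ and $\eta>0$ such that $|K(u)\triangle E|\ge\eta$ for all $T\ge T_1$, all $y_0$ and all $u\in U$.*

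The compactness in Theorem 3 requires no bound on the controls. We do not decide what happens at $T=T_*$, and we do not claim that holomorphic extension of $g$ is sufficient for density.

**4. Proof of Theorem 1.** We say that a solution $y^*$ *lands uniformly* if it is continuous on $\bar\Omega\times[T-\delta,T]$ for some $\delta>0$, and $y^*/\tau\to g$ uniformly on $\bar\Omega$ as $\tau\to0$. Decreasing $\delta$, we then have $c\tau\le y^*\le C\tau$ on this cylinder, with $c>0$.

**Lemma 5.** *Let $y^*$ land uniformly, and let $z\in C^\infty(\bar\Omega\times[T-\delta,T])$ be caloric. Assume that $\varphi=z(\cdot,T)$ is positive on $\Gamma$ and has $0$ as a regular value. Let $y^\varepsilon$ be solutions on $\Omega\times]T-\delta,T]$ such that, for fixed $C$ and $S$,*

$$0\le y^\varepsilon-y^*-\varepsilon z\le C\varepsilon,\qquad y^\varepsilon=y^*+\varepsilon z\ \text{ for }\tau\ge S\varepsilon.\tag{4.1}$$

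*Then $K(y^\varepsilon)\to\{\varphi\le0\}$ in the Lipschitz sense as $\varepsilon\to0$.*

*Proof.* By (4.1), $K(y^\varepsilon)\subset\{\varphi\le0\}$. By Lemma 4, with $P_n=y^*$ and $q=z$, every compact subset of $\{\varphi<0\}$ lies in $K(y^\varepsilon)$ for small $\varepsilon$.

Let $\varphi(x_0)=0$ and $b>0$. We claim that there is $\rho>0$ such that, for small $\varepsilon$,

$$\partial_ey^\varepsilon(\cdot,T)\ge0\ \text{ on }B_\rho(x_0)\quad\text{whenever }|e|=1,\ \partial_e\varphi(x_0)\ge2b.\tag{4.2}$$

We use Caffarelli's auxiliary function [4]. Let $\lambda=1+2\max|\nabla g|/\min g$ and $x_1\in B_\rho(x_0)$, and put

$$\Psi=\partial_ey^\varepsilon-\lambda y^\varepsilon+\tfrac12\lambda\kappa(|x-x_1|^2+\tau).$$

Then $H\Psi\ge0$ on $\{y^\varepsilon>0\}$ and $\Psi\ge0$ on $\{y^\varepsilon=0\}$. By the maximum principle, (4.2) will follow if $\Psi\ge0$ on the parabolic boundary of $B_\rho(x_1)\times]T-\eta\varepsilon,T]$ for some $\eta>0$.

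Given $0<\eta<S$, choose $\rho$ so that $B_{3\rho}(x_0)\Subset\Omega$ and that $|\varphi|\le c\eta/2$, $\partial_e\varphi\ge b$ on this ball. For small $\varepsilon$, (4.1) gives $y^\varepsilon>0$ there when $\tau\ge\eta\varepsilon$. In this region the bounded function $(y^\varepsilon-y^*)/\varepsilon-z$ is caloric, and it vanishes for $\tau\ge S\varepsilon$. Interior estimates show that it and its gradient are $O(\varepsilon)$ on $B_{2\rho}(x_0)$ at $\tau=\eta\varepsilon$.

Moreover $Hy^*=-g$ and $y^*(\cdot,T)=0$, so $|\nabla y^*|\le C\tau$ near $x_0$. On the bottom of the cylinder we obtain

$$\Psi\ge\varepsilon(b-C\eta-o(1)),$$

with $C$ independent of $\eta$. We fix $\eta$ with $C\eta<b/2$.

On the lateral boundary, $y^\varepsilon$ and $\nabla y^\varepsilon$ tend uniformly to zero by (P1), while the last term of $\Psi$ is at least $\lambda\kappa\rho^2/2$. This proves (4.2).

Now cover $\{\varphi=0\}$ by finitely many such balls, and recall that $b$ is arbitrary. It follows that $K(y^\varepsilon)$ is bounded by a normal graph over $\{\varphi=0\}$, whose height and Lipschitz constant tend to zero. Extending the normal displacement with a fixed cutoff in a tubular neighborhood gives the required maps $\Phi_\varepsilon$. ∎

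**Lemma 6.** *If $y^u$ lands uniformly, then $u$ is universal.*

*Proof.* Let $p$ be a polynomial, and put $z=\Theta_\delta(\cdot,t-T+\delta)*(p1_{B_R})$. This function is smooth and caloric, and vanishes for $t\le T-\delta$. As $R\to\infty$, $z(\cdot,T)$ converges in $C^1(\bar\Omega)$ to $G(\cdot,\delta)*p$, which is an arbitrary polynomial. The functions $\varphi=z(\cdot,T)$ are therefore dense in $C^1(\bar\Omega)$.

Write a regular set $E$ as $\{\varphi_0\le0\}$, where $\varphi_0$ is smooth, equals $1$ near $\Gamma$ and has $0$ as a regular value. If $\varphi\to\varphi_0$ in $C^1(\bar\Omega)$, then $\{\varphi\le0\}\to E$ in the Lipschitz sense. Fix such a $\varphi$, close to $\varphi_0$, and its $z$.

For a suitable $S$ and small $\varepsilon$, the function $y^u+\varepsilon z$ is positive when $S\varepsilon\le\tau\le\delta$. It is also positive on $\Gamma\times[T-\delta,T]$, because $\varphi>0$ on $\Gamma$. Hence $u+\varepsilon z\in U$, and its state $y^\varepsilon$ equals $y^u+\varepsilon z$ for $\tau\ge S\varepsilon$. Afterwards,

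$$H(y^\varepsilon-y^u-\varepsilon z)=g1_{\{y^\varepsilon=0\}}$$

with zero initial and boundary data. This gives (4.1). Lemma 5 and a diagonal choice of $\varphi$ and $\varepsilon$ finish the proof. ∎

It remains to steer $y_0$ to a uniform landing. Set

$$P(x,t)=\int_{t-T}^0Z(x,s)\,ds.$$

By (3.2), $P$ is a solution which lands uniformly, and $c\min\{\tau,1\}\le P\le C\tau$. Use the control $(1-t)y_0+tP$ for $0\le t\le1$, and $P$ for $1\le t\le T-2$. By (P2), the difference $d=(y-P)(\cdot,T-2)$ satisfies

$$\|d\|_\infty\le C(1+T)e^{-\lambda_1T},$$

where $\lambda_1$ is the first Dirichlet eigenvalue of $\Omega$.

Extend $d$ continuously, with the same bound and with support in a fixed ball. Put

$$z_1=(G-\Theta_1)(\cdot,t-T+2)*d.$$

This caloric function equals $d$ at $t=T-2$, vanishes for $t\ge T-1$, and is bounded by $C\|d\|_\infty$ on $\bar\Omega$. For large $T$, $P+z_1$ is therefore positive on $\bar\Omega\times[T-2,T[$. Taking its boundary values as the control on $[T-2,T]$, we obtain a state equal to $P$ for $t\ge T-1$. Lemma 6 applies. ∎

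**5. Proofs of Theorems 2, 3 and 4.**

*Proof of Theorem 2.* (i) Weak convergence of $u_n$ implies that $\zeta_{u_n}\to\zeta_u$ locally uniformly on $\Omega\times]0,T]$. By compactness of $y^{u_n}-\zeta_{u_n}$ and uniqueness of the state, $y^{u_n}\to y^u$ in the same sense. Proposition 1 gives $|F(y^u)|=0$, and (2.1) applies.

(ii) By Lemma 6 it suffices to show that $y=y^u$ lands uniformly. Near $t=T$ it is continuous up to $\Gamma$. Thus $u(\cdot,T)=0$, and $u/\tau$ converges uniformly to a continuous function on $\Gamma$.

Fix a small $\tau$. Let $\zeta$ be caloric on $\Omega\times]T-2\tau,T]$, with initial value $y(\cdot,T-2\tau)$ and zero lateral values. Then $|y-\zeta|\le C\tau$. Harnack's inequality and the Carleson estimate [16] give

$$\sup_\Omega\zeta(\cdot,T-\tau)\le C\sup_\Omega\zeta(\cdot,T),$$

with $C$ independent of $\tau$. Since $y(\cdot,T)=0$, we conclude that $y\le C\tau$ on $\bar\Omega$.

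Let $x_n\to x_0$ in $\bar\Omega$ and $\tau_n\to0$. We must show that $y(x_n,T-\tau_n)/\tau_n\to g_0=g(x_0)$. If $\operatorname{dist}(x_n,\Gamma)/\sqrt{\tau_n}\to\infty$, this is Lemma 2.

We may therefore assume that this ratio is bounded. Rescale parabolically by $\sqrt{\tau_n}$ about $(\sigma_n,T)$, where $\sigma_n\in\Gamma$ is nearest to $x_n$. The rescaled solutions are bounded by $C|s|$, and their lateral values converge locally uniformly. By (P1) and boundary barriers, a subsequence converges up to the boundary to a solution $Y$ on a half-space, say $\{\xi_N\ge0\}\times]-\infty,0]$.

By Lemma 2, $Y>0$ on $\{\xi_N>M\}\times]-2,0[$ for some $M$. There $Y-g_0|s|$ is bounded and caloric, and it vanishes at $s=0$. By the backward uniqueness theorem of Escauriaza, Seregin and Šverák [9], which requires no lateral condition, such a function on a half-space is zero.

Finally, $Y(\cdot,-1)$ is analytic wherever it is positive. The interior of $\{Y(\cdot,-1)=g_0\}$ is therefore closed in $\{\xi_N>0\}$. Hence $Y(\cdot,-1)=g_0$ on the closed half-space, as required. ∎

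For unbounded controls we need a local bound which comes from the coincidence sets alone.

**Lemma 7.** *Let $y_n$ be solutions on $\Omega\times]a,T]$, and let $L$ be the closed set of limits of sequences $x_n\in K(y_n)$. If $x_0\in\Omega$ is a density point of $L$, then $\{y_n\}$ is bounded on some $Q_r(x_0,T)$.*

*Proof.* Translate $(x_0,T)$ to the origin and choose $R$ with $\bar Q_{4R}$ in the domain. For some $\rho\le R/2$, each cap $\{x\in B_\rho;\ x\cdot e>\rho/2\}$, $|e|=1$, meets $L$. By compactness of the sphere, all these caps meet $K(y_n)$ for large $n$. Thus for each $\xi$ with $R\le|\xi|<2R$ there is $x'\in K(y_n)\cap B_\rho$ with

$$|\xi-x'|^2\le|\xi|^2-\rho R/2.$$

The caloric majorant $\zeta_n$ on $Q_{4R}$ from (P4) satisfies $\zeta_n(x',0)\le C$. By (1.1), with $\alpha=1+\rho/(16R)$,

$$\zeta_n(\xi,s)\le C\exp\frac{|\xi|^2-\rho R/4}{4|s|}\qquad(-R^2\le s<0).\tag{5.1}$$

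Also $\zeta_n(\cdot,-R^2)\le C$ on $B_{2R}$.

Use (1.2) from the time $-R^2$, with $\chi\in C_0^\infty(B_{2R})$ equal to $1$ on $B_R$. For $(x,t)\in Q_{\rho/32}$ we have $|x-\xi|^2\ge|\xi|^2-\rho R/8$ and $t-s\le|s|$. The kernel in the double integral is therefore bounded by a constant times the reciprocal of the exponential in (5.1). Hence $y_n\le\zeta_n\le C$ on $Q_{\rho/32}$. ∎

*Proof of Theorem 3.* We first prove:

(∗) *If $\mathcal K_T$ is not relatively compact, some sequence of states converges locally uniformly on $\Omega\times[0,T[$ to a solution which extends to $T$ and lands on $\Omega$.*

Take states $y_n=y^{u_n}$ such that $K(y_n)$ has no convergent subsequence in $\mathcal M$. We may assume that the closures of these sets converge in the Hausdorff distance to a set $L$. Then $1_{K(y_n)}\to0$ outside $L$, so $|L|>0$.

By (3.1), $\zeta_{u_n}(x_n,T)\le T\max g$ at points $x_n$ converging to a point of $\Omega$. The functions $\zeta_{u_n}-\zeta_0$, extended by zero to $t<0$, are nonnegative and caloric. By Harnack's inequality they are locally bounded for $t<T$. Thus, along a subsequence, $y_n\to y$ locally uniformly on $\Omega\times[0,T[$.

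Let $D$ be the open set of points $x$ such that $\{y_n\}$ is bounded on some $Q_r(x,T)$. Lemma 7 gives $|L\setminus D|=0$. By (P1), $y$ extends to $D\times]0,T]$ and the convergence is locally uniform there. If $F(y)\subset D$ were a null set, (2.1) would show that $1_{K(y_n)}$ converges a.e. on $\Omega$. So $|F(y)|>0$, and Proposition 1 proves (∗).

(i) The restriction of this $y$ to $\bar\Omega'\times[0,T]$ is the state of its own boundary values. It lands uniformly by Lemma 2, and Lemma 6 applies.

(ii) The solution in (∗) satisfies $y\ge\zeta_0-t\max g$. If $y_0\not\equiv0$, it cannot vanish identically at a small time $T$. If $y_0\equiv0$, extend it by zero to $t<0$. Lemma 2, applied at a fixed point $x\in\Omega$, gives $y(x,T-\tau)>0$ for $0<\tau\le\tau_0$, with $\tau_0$ independent of $T$. Hence $T>\tau_0$.

(iii) Let $T_*$ be the infimum of the times $T$ for which $\mathcal K_T$ is not relatively compact. It is positive by (ii) and finite by Theorem 1. Given $T>T_*$, (∗) provides a solution $y$ with zero initial value which lands on $\Omega$ at a time $T'<T$. Put $\lambda=\sqrt{T'/T}$. The function

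$$\lambda^{-2}y(\lambda x,\lambda^2t)$$

is a state on $\bar\Omega\times[0,T]$. Since $\lambda\bar\Omega\subset\Omega$, it lands uniformly by Lemma 2. Lemma 6 completes the proof. ∎

*Remark 1.* In the setting of (iii), the last argument shows that no state lands at a time $T<T_*$. By Theorem 2(i) and weak compactness, the problem of minimizing $|K(u)\triangle E|+\|u\|^2_{L^2(\Sigma)}$ over $U$ then has a solution for every $E\in\mathcal M$. For $T>T_*$, there is one bounded set of controls over which the infimum of $|K(u)\triangle E|$ is zero for every $E$.

*Proof of Theorem 4.* Suppose that the conclusion fails. We restrict each state to its last time interval of length $T_1$ and translate its final time to $0$.

Let $E_n$ be a finite union of disjoint closed balls which is $1/n$-dense in $\Omega$ and has measure less than $1/n$. There are solutions $y_n$ on $\Omega\times]-T_1,0]$ such that $K(y_n)$ meets each of these balls and $|K(y_n)|<2/n$.

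By Lemma 7, (P4) and Harnack's inequality, $\{y_n\}$ is locally bounded up to $t=0$. Let $y$ be a limit. Every point of $\Omega$ is a limit both of points in $K(y_n)$ and of points outside $K(y_n)$. So $y(\cdot,0)=0$, and (P3) shows that $y$ lands on $\Omega$.

By Lemma 2, for every $\Omega'\Subset\Omega$ the function $y$ is positive on some $\Omega'\times]-\delta,0[$. There $Z=-y_t$ is caloric and smooth up to $t=0$, with $Z(\cdot,0)=g$. Apply (1.2) to $Z$, as in the linear theory [17]. Since

$$\operatorname{Re}\sum_j(x_j+ix_j'-\xi_j)^2=|x-\xi|^2-|x'|^2,$$

the formula extends $g$ holomorphically to the points $x+ix'$ with $\chi=1$ near $x$ and $|x'|<\operatorname{dist}(x,\operatorname{supp}\nabla\chi)$. Exhausting $\Omega$ gives an extension to $\mathcal E(\Omega)$, contrary to the assumption. ∎

**6. Mixed Neumann problem with a localized control.** Let $g=1$; any positive constant reduces to this case. Let $\Gamma_0$ be a nonempty open subset of $\Gamma$. We consider (0.2) with

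$$\frac{\partial y}{\partial\nu}=u1_{\Gamma_0}\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0,\tag{6.1}$$

where $\nu$ is the outer normal, $u$ is bounded, and $y_0\in C(\bar\Omega)$ is nonnegative. A state is a weak solution which is continuous on $\bar Q$. It is unique by monotonicity, and it exists by penalization if $u\ge0$. Unlike [1], we allow $u$ to be negative. Our controls are negative only at times when the state is positive on $\bar\Omega$.

**Theorem 5.** *For every $y_0$ there is $T_0$ with the following property. For each $T\ge T_0$ and each regular set $E$ there are controls $u_n$, bounded in $L^\infty$ independently of $n$ and $E$, whose states $y_n$ exist and satisfy $K(y_n)\to E$ in the Lipschitz sense.*

*Proof.* We use null controllability of the heat equation in the following form. Every $d\in C(\bar\Omega)$ can be driven to zero in unit time by a flux supported on $\Gamma_0$, with the flux and the solution bounded by $C\|d\|_\infty$. This follows from interior null controllability under Neumann conditions [11]. One first lets the solution evolve freely for half the time. One then extends it as a Lipschitz function to a smooth domain enlarged across $\Gamma_0$, and places the interior control away from $\bar\Omega$.

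Take $u=a\ge0$ for $0<t<1$ and $u=0$ for $1<t<T-2$. Let $\zeta$ be the caloric function with zero initial value and this flux for $a=1$. Then $\zeta(\cdot,2)>0$ on $\bar\Omega$, and

$$a\zeta-t\le y\le a\zeta+\max y_0.$$

The state depends continuously on $a$. For large $T$ we can thus choose $a$ so that $y(\cdot,2)$ has mean value $T-2$, and then $cT\le y(\cdot,2)\le CT$.

Let $d(x,t)$, $t\ge2$, be caloric with zero flux and initial value $y(\cdot,2)-(T-2)$. Its mean is zero, so $|d|\le CTe^{-\lambda t}$ for some $\lambda>0$. On $[2,T-2]$,

$$T-t+d\ge\max\{cT-t,\ 2-CTe^{-\lambda t}\}>0$$

when $T$ is large. Hence $y=T-t+d$ there.

Let $\varphi_0$ define $E$ as in Lemma 6. Since it is constant near $\Gamma$, its expansion in Neumann eigenfunctions converges in $C^1(\bar\Omega)$. Let $\varphi$ be a partial sum close to $\varphi_0$. There is a smooth caloric function $z$, defined for all times, with zero flux and $z(\cdot,T)=\varphi$.

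On $[T-2,T-1]$ use the flux which drives $(d-\varepsilon z)(\cdot,T-2)$ to zero. For $T\ge T_0$, with $T_0$ independent of $E$, and for small $\varepsilon$, the state remains positive. It equals $1+\varepsilon z$ at $t=T-1$.

On $[T-1,T]$ use zero flux. The maximum principle gives (4.1) with $y^*=T-t$, as in Lemma 6. Lemma 5 and a diagonal choice of $\varphi$ and $\varepsilon$ complete the proof. ∎
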